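# The Spread of Random Frequency Thompson Samples in Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exploration enhanced expected improvement (E³I) takes its incumbents from random functions that are meant to be Thompson samples. As the method is specified, each one is the predictive mean of a model with $V$ random Fourier frequencies, so only the frequencies are random. We ask how far these functions lie from the exact posterior mean, in posterior standard deviations. For the square exponential kernel, we attach an explicit eigenvalue $\Omega$ to every design, in any dimension and at any noise level, and prove that the random model has a threshold at $V\approx e^{\Omega^2/2}$. Above it, the samples collapse onto the posterior mean. For $n$ noise-free observations on an interval, the threshold is $e^{(2+o(1))n}$ for every design. Below it, the samples lie exponentially many standard deviations away, and we find the exact exponent. We also show that the incumbent inherits this exponent and that averaging the samples does not reduce it.

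## 1 Introduction

*Bayesian optimization* searches for the maximum of an expensive function by fitting a Gaussian process and maximizing an acquisition function. Several acquisition functions need whole functions drawn from the posterior. These *Thompson samples* are commonly approximated with random Fourier features [10, 15].

The E³I method of Berk *et al.* [4] averages expected improvement over the maxima $g^*$ of $M$ such functions. Its sampler is unusual. The usual construction draws random frequencies and then random feature weights. Equation (5) and Algorithm 1 of [4] draw the frequencies and return the predictive mean, with the requirement that their number, $V$, be sufficiently large.

This raises a question: *for which $V$, if any, do random frequencies alone reproduce the spread of the posterior?* The incumbent enters E³I through $(\mu_n(x)-g^*)/\sigma_n(x)$, so the relevant unit is the posterior standard deviation.

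For $n$ noise-free observations on an interval, the answer is the same for every design and every unobserved point. Write $V=e^{2\theta n}$. If $\theta>1$, the spread is exponentially too small. If $0<\theta<1$, the mean square distance from the posterior mean is $e^{n\Psi(\theta)+o(n)}$ posterior variances, where

$$\Psi(\theta)=1-\theta-\sqrt{1-\theta^2}+\log\left(1+\sqrt{1-\theta^2}\right)>0. \tag{1}$$

For polynomial $V\ge n^3$, it is at least $2^{n-o(n)}$ posterior variances.

Section 2 defines the samples and reviews earlier work. In Section 3 we first prove a threshold theorem for arbitrary designs. We then derive the exponent (1), extend its lower bound to grids in any dimension, and transfer it to the incumbent. Section 4 discusses consequences and limitations.

## 2 Gaussian Processes and Random Frequency Samples

We begin with the exact model and its random approximation, and then describe what is known about their difference.

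### 2.1 Gaussian Process

We rescale the inputs so that the length scale is one. With $\gamma=\mathcal N(0,\mathbf I_d)$, the kernel is

$$k(x,x')=e^{-|x-x'|^2/2}=\int e^{\mathrm iw\cdot(x-x')}\,d\gamma(w).$$

Let $x_1,\dots,x_n$ be a design with kernel matrix $\mathbf K$, observations $y$ and noise variance $\sigma^2$. For $\mathbf k_*=[k(x_j,x)]_j$, the posterior mean and variance are

$$\mu_n(x)=\mathbf k_*^T(\mathbf K+\sigma^2\mathbf I)^{-1}y,\qquad \sigma_n^2(x)=1-\mathbf k_*^T(\mathbf K+\sigma^2\mathbf I)^{-1}\mathbf k_*. \tag{2}$$

When $\sigma=0$, we take $x,x_1,\dots,x_n$ to be distinct.

### 2.2 Random Frequency Samples

Draw $w_1,\dots,w_V$ independently from $\gamma$, and let $\hat\gamma$ be the uniform measure on the points $\pm w_v$. The paired sine and cosine features of [4], normalized to unit length, have the kernel

$$\hat k(x,x')=\int e^{\mathrm iw\cdot(x-x')}\,d\hat\gamma(w).$$

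Replacing $k$ by $\hat k$ in (2) gives a mean $g(x)$ and a variance $\hat\sigma_n^2(x)$. The function $g$ is the ridge regression on these features, which is the sample specified in [4]. When $\sigma=0$ we assume $V\ge n$, so that $\hat{\mathbf K}$ is almost surely invertible.

We study the *dispersion* and the *variance ratio*,

$$D=\frac{\mathbb E_y\,(g(x)-\mu_n(x))^2}{\sigma_n^2(x)},\qquad S=\frac{\hat\sigma_n^2(x)}{\sigma_n^2(x)},$$

where $y\sim\mathcal N(0,\mathbf K+\sigma^2\mathbf I)$. Both are functions of the frequencies. An exact Thompson sample has dispersion $1$. Drawing the feature weights as well would give dispersion $D+S$.

When $\sigma=0$, let $\mathcal R$ be the set of residuals $r(w)=e^{\mathrm iw\cdot x}-\sum_j\lambda_je^{\mathrm iw\cdot x_j}$ with $\lambda\in\mathbb C^n$. Let $\hat r$ be the residual whose coefficients are the real weights that $g(x)$ assigns to $y$. Writing $\|\cdot\|_\gamma$ for the $L^2(\gamma)$ norm, the normal equations and Pythagoras' theorem give

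$$\sigma_n^2(x)=\min_{\mathcal R}\|r\|_\gamma^2,\qquad \hat\sigma_n^2(x)=\min_{\mathcal R}\|r\|_{\hat\gamma}^2=\|\hat r\|_{\hat\gamma}^2,\qquad (1+D)\,\sigma_n^2(x)=\|\hat r\|_\gamma^2. \tag{3}$$

### 2.3 Existing Guarantees

**Posterior sampling.** Takeno *et al.* [17] analyze E³I with one exact posterior sample. Wang *et al.* [19] observed that random feature posteriors become unreliable as data accumulate, and called this *variance starvation*. Remedies are given in [14, 21]. The variability of random feature predictors is studied in [6, 11], with explicit formulas when the features are themselves Gaussian processes. We know of no exact exponent for $S$ or $D$ with Fourier features.

**Spectral approximation.** The closest work is by Avron *et al.* [1]. They show that about $n/\sigma^2$ frequencies, up to a logarithm, give a multiplicative approximation of $\mathbf K+\sigma^2\mathbf I$, and they construct a design that needs this many. This is a worst-case bound, and it is infinite without noise. The leverage bounds of Erdélyi *et al.* [8] imply that $e^{O(n)}$ frequencies suffice in one dimension. We use the leverage function of [1, 3] to locate the threshold of each individual design.

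**Polynomials.** Polynomial regression under Gaussian sampling has coherence exponential in the degree [9], and Weinberger [20] uses the edge of the Hermite kernel to study sampling thresholds on the Boolean cube. Estimates of $\sigma_n^2(x)$ by a product of distances appear in [22]. Appendix A uses classical weighted potential theory [16] and the hard-wall equilibrium measure known from random matrices [5].

## 3 The Spread of the Samples

This section locates the threshold and then describes the samples on either side of it. Throughout, $L=\sqrt{2\log V}$. This is roughly the largest sampled frequency in a given direction.

### 3.1 A Threshold for Every Design

Take any $N$ points and a nonnegative diagonal noise matrix $\Sigma$ with $\mathbf C=\mathbf K+\Sigma\succ0$. Let $\hat{\mathbf C}=\hat{\mathbf K}+\Sigma$. For $a\in\mathbb C^N$, put

$$p_a(w)=\sum_ja_je^{\mathrm iw\cdot x_j},\qquad h_a=|p_a|^2+a^*\Sigma a.$$

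Then $\int h_a\,d\gamma=a^*\mathbf Ca$ and $\int h_a\,d\hat\gamma=a^*\hat{\mathbf C}a$. We define the *reach* of the design as

$$\Omega=\max_{a\ne0}\frac{\left|\int w\,h_a\,d\gamma\right|}{\int h_a\,d\gamma}=\max_{|u|=1}\lambda_{\max}\Big(\mathbf C^{-1}\big[\mathrm i\,u\cdot(x_l-x_j)\,\mathbf K_{jl}\big]_{j,l}\Big).$$

The leverage function is $\tau(w)=\max_a|p_a(w)|^2/a^*\mathbf Ca$. Its mean under $\gamma$ is $\operatorname{tr}(\mathbf{KC}^{-1})$. We set $n_e=1+\operatorname{tr}(\mathbf{KC}^{-1})\le N+1$.

**Lemma 1.** *The function $\log\tau$ is $\Omega$-Lipschitz. For $s>0$ and $T=n_ee^{\Omega^2/2+\Omega s}$,*

$$\int_{\tau>T}\tau\,d\gamma\le n_ee^{-s^2/2}.$$

*Proof.* Let $a(t)_j=a_je^{\mathrm it\cdot x_j}$. Since $\Sigma$ is diagonal, $h_{a(t)}(w)=h_a(w+t)$. Define

$$\rho_a(t)=\int h_a(w+t)\,d\gamma(w)=\int h_a(w)\,e^{t\cdot w-|t|^2/2}\,d\gamma(w). \tag{4}$$

Gaussian integration by parts gives $\nabla\rho_a(t)=\int w\,h_{a(t)}\,d\gamma$, so $|\nabla\log\rho_a|\le\Omega$. Replacing $a$ by $a(-w)$ shows that $\tau(w)=\max_a|p_a(0)|^2/\rho_a(-w)$. This proves the first claim.

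If $\Omega=0$, then $\tau$ is a constant below $T$. Otherwise we use Herbst's argument [13, Section 5.1]: for an $\Omega$-Lipschitz function $F$, the derivative of $\lambda^{-1}\log\int e^{\lambda F}d\gamma$ is at most $\Omega^2/2$. Integrating from $1$ to $1+b$ with $F=\log\tau$ gives

$$\int_{\tau>T}\tau\,d\gamma\le T^{-b}\int\tau^{1+b}\,d\gamma\le T^{-b}n_e^{1+b}e^{b(1+b)\Omega^2/2}=n_ee^{b^2\Omega^2/2-b\Omega s}.$$

Take $b=s/\Omega$. □

**Theorem 2.** *Let $\varepsilon=\exp(-(L-\Omega)^2/36)$.*

*(a) If $L>\Omega$, then $(1-3\varepsilon)\mathbf C\preceq\hat{\mathbf C}\preceq(1+3\varepsilon)\mathbf C$ with probability at least $1-2n_e\varepsilon$.*

*(b) If $L<\Omega$, then $\lambda_{\min}(\mathbf C^{-1}\hat{\mathbf C})\le\varepsilon$ with probability at least $1-2\varepsilon$.*

*Proof.* Put $s=|L-\Omega|/3$, so that $\varepsilon=e^{-s^2/4}$.

(a) We may assume $n_e\varepsilon\le1/2$. The matrix

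$$Z(w)=\mathbf C^{-1/2}\big[\cos(w\cdot(x_j-x_l))\big]_{j,l}\,\mathbf C^{-1/2}$$

is positive semidefinite with trace $\tau(w)$. Its mean is $G=\mathbf C^{-1/2}\mathbf K\mathbf C^{-1/2}\preceq\mathbf I$. We must show that $\|V^{-1}\sum_vZ(w_v)-G\|\le3\varepsilon$.

By Lemma 1, the mean of $Z1_{\tau>T}$ has trace at most $n_e\varepsilon^2\le\varepsilon$. By Markov's inequality, its sample mean has trace at most $\varepsilon$, except with probability $n_e\varepsilon$.

For the remaining part we use the intrinsic Bernstein inequality [18, Theorem 7.7.1]. If independent centered Hermitian matrices satisfy $\|X_v\|\le B$ and $\sum\mathbb EX_v^2\preceq W$, then for $t\ge\|W\|^{1/2}+B/3$,

$$\Pr\Big(\Big\|\sum X_v\Big\|\ge t\Big)\le\frac{8\operatorname{tr}W}{\|W\|}\exp\left(-\frac{t^2/2}{\|W\|+Bt/3}\right).$$

For centered copies of $Z1_{\tau\le T}/V$, we can take $B=T/V$, $W=B(G+e_1e_1^T)$ and $t=\varepsilon$. Since $V/T\ge\varepsilon^{-18}/n_e\ge\varepsilon^{-17}$, the probability is at most $8n_e\exp(-\varepsilon^{-15}/5)\le n_e\varepsilon$. Adding the three errors proves (a).

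(b) Choose $a$ and a unit vector $u$ with $\int h_a\,d\gamma=1$ and $\int(u\cdot w)h_a\,d\gamma=\Omega$. Let $b=a(su)$. By (4) and Jensen's inequality, $b^*\mathbf Cb\ge e^{s\Omega-s^2/2}$. The same change of variables gives

$$\int_{u\cdot w\le L+s}h_b\,d\gamma=\int_{u\cdot w\le L+2s}h_a\,e^{su\cdot w-s^2/2}\,d\gamma\le e^{s(L+2s)-s^2/2}\le\varepsilon^4\,b^*\mathbf Cb.$$

All frequencies satisfy $|u\cdot w_v|\le L+s$, except with probability $Ve^{-(L+s)^2/2}\le\varepsilon$. Markov's inequality then gives $b^*\hat{\mathbf C}b\le\varepsilon\,b^*\mathbf Cb$, except with further probability $\varepsilon^3$. □

The transition therefore occurs at $L=\Omega+O(\sqrt{\log 2n_e})$, with constants that do not depend on the dimension, the domain or the noise.

**Corollary 3.** *(a) Apply Theorem 2 to the design together with a noise-free test point $x$. If $\varepsilon\le1/6$, the conclusion of part (a) implies $|S-1|\le3\varepsilon$ and $D\le12\varepsilon^2$.*

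*(b) Let $\Sigma=0$, and let $D_t,S_t$ refer to predicting at $x_t$ from $x_1,\dots,x_{t-1}$ with a common set of frequencies. The conclusion of part (b) implies $\max_t(1+D_t)/S_t\ge1/(N\varepsilon)$.*

*Proof.* (a) The two variances are the minima of $a^T\mathbf Ca$ and $a^T\hat{\mathbf C}a$ over vectors whose test coordinate is $1$. This bounds $S$. Let $a$ and $\hat a$ be the minimizers and $\Delta=\hat a-a$. The normal equations give $\Delta^T\mathbf Ca=\Delta^T\hat{\mathbf C}\hat a=0$, so

$$D\sigma_n^2(x)=\Delta^T\mathbf C\Delta=\Delta^T(\mathbf C-\hat{\mathbf C})\hat a\le3\varepsilon\sqrt{D(1+D)}\,\sigma_n^2(x).$$

Hence $D\le9\varepsilon^2/(1-9\varepsilon^2)$.

(b) The successive residuals $\hat r_t$ form a $\hat\gamma$-orthogonal basis of the functions $p_a$. By (3), $\sum_t(1+D_t)/S_t=\operatorname{tr}(\mathbf K\hat{\mathbf K}^{-1})\ge1/\varepsilon$. □

### 3.2 The Size of the Threshold

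For the rest of Section 3 there is no noise.

**Lemma 4.** *For $N$ distinct points in a ball of fixed radius $R$ in $\mathbb R^d$,*

$$\tfrac2e\,N^{1/d}-1-2R^2/d\ \le\ \Omega^2\ \le\ (4+o(1))N.$$

*For a subset of a bounded product grid with $m$ points per axis, $\Omega^2\le(4+o(1))dm$.*

*Proof.* Center the ball at the origin. Let $E\subset L^2(\gamma)$ be the space of functions $p_a$, and let $A_u:E\to E$ be the derivative in direction $u$. Its eigenvalues are $\mathrm iu\cdot x_j$. Integration by parts gives $\Omega=\max_{|u|=1}\|A_u+A_u^*\|$. Summing over the coordinate directions,

$$dN\Omega^2\ge\sum_{l=1}^d\operatorname{tr}(A_l+A_l^*)^2=2\sum_{l=1}^d\operatorname{tr}A_l^*A_l-2\sum_j|x_j|^2.$$

The first sum on the right is the trace on $E$ of the form $\int|\nabla p|^2d\gamma$. This form is diagonal in the Hermite basis, with eigenvalues $|\beta|_1$ for $\beta\in\mathbb N_0^d$. By Ky Fan's principle, the trace is at least the sum of the $N$ smallest eigenvalues.

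That sum equals $\int|v|_1\,dv-Nd/2$, where the integral is over the $N$ corresponding cubes $\beta+[0,1]^d$. The integral is at least its value on the simplex of volume $N$, which is

$$\tfrac d{d+1}N(d!N)^{1/d}\ge dN^{1+1/d}/e.$$

This proves the lower bound.

For the upper bound, let $A=A_u$ and $\alpha=\|A\|^2=\|Ap\|_\gamma^2$ with $\|p\|_\gamma=1$. Expand $p$ in Hermite polynomials of $u\cdot w$. The squared norms of the terms define a random degree $Y$ with mean $\alpha$. By Jensen's inequality,

$$\|A^kp\|_\gamma^2=\mathbb E\,[Y(Y-1)\cdots(Y-k+1)]\ge(\alpha-k)_+^k.$$

For $k\ge N$, Newton interpolation of $z^k$ at the eigenvalues of $A$ gives

$$\|A^k\|\le\sum_{j<N}\binom kjR^{k-j}(\sqrt\alpha+R)^j\le2^kR^{k-N}(\sqrt\alpha+R)^N.$$

Suppose $\alpha\ge(1+2\delta)N$ and take $k=\lceil(1+\delta)N\rceil$. For large $N$, these two bounds force $\alpha$ to be at most a constant depending on $\delta$ and $R$, a contradiction. Thus $\Omega^2\le4\max_u\|A_u\|^2\le(4+o(1))N$.

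On a grid, each $A_l$ acts on one tensor factor, so $\|A_u\|\le\sum_l|u_l|\sqrt{(1+o(1))m}$. Finally, removing points cannot increase $\Omega$. □

Every bounded design thus needs $\log V\ge(1/e-o(1))N^{1/d}$ for a multiplicative approximation of $\mathbf K$. Grids attain this order.

### 3.3 The Exact Exponents

We now reduce the problem (3) to one about polynomials. For a function of one variable and $\ell\in(0,\infty]$, write $\|h\|_{2,\ell}$ and $\|h\|_{\infty,\ell}$ for the $L^2$ and supremum norms of $h(w)e^{-w^2/4}$ on $[-\ell,\ell]$.

**Lemma 5.** *(Erdélyi [7, Theorem 2.3]) If $p(w)=\sum_{j=1}^ka_je^{\mathrm it_jw}$ with real $t_j$, then $\sup_I|p|\le\frac{\pi k}2\|p\|_{L^2(I)}$ on every interval $I$ of length one.*

**Lemma 6.** *Let $t_1,\dots,t_m\in[-R,R]$ be distinct and nonzero. Put $Jh(w)=\int_0^wh$ and $U=\prod_j(1-\mathrm it_jJ)$. Then $U$ maps the functions $1-\sum_j\lambda_je^{\mathrm it_jw}$ bijectively onto the functions*

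$$\frac{\prod_j(-\mathrm it_j)}{m!}\,P,\qquad P\text{ a monic polynomial of degree }m.$$

*It maps the span of the $e^{\mathrm it_jw}$ to polynomials of degree less than $m$. In each of the norms above, $U$ and $U^{-1}$ have operator norm at most $e^{o(m)}$, uniformly in $\ell$ and the $t_j$.*

*Proof.* For $0\le v\le w$ we have $(w-v)^2\le w^2-v^2$. Hence, for $k\ge1$,

$$|J^kh(w)|\,e^{-w^2/4}\le\int_0^w\frac{v^{k-1}e^{-v^2/4}}{(k-1)!}\,|h(w-v)|\,e^{-(w-v)^2/4}\,dv,$$

and similarly for $w<0$. By Young's inequality,

$$\|J^k\|\le\int_0^\infty\frac{v^{k-1}e^{-v^2/4}}{(k-1)!}\,dv=\frac{\sqrt\pi}{\Gamma((k+1)/2)}\le C_\delta\,\delta^k$$

for every $\delta>0$. The coefficient of $J^k$ in the power series of $U$ or $U^{-1}$ has modulus at most $\binom{m+k-1}kR^k$. Both norms are therefore at most $C_\delta(1-\delta R)^{-m}$ for every $\delta<1/R$, which gives $e^{o(m)}$.

Finally, $\partial^mU=\prod_j(\partial-\mathrm it_j)$. The two classes in the statement are the solutions of $\prod_j(\partial-\mathrm it_j)r=\prod_j(-\mathrm it_j)$ and of the homogeneous equation. □

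The next lemma is proved in Appendix A. For $\vartheta>0$ and a nonzero polynomial $P$ of degree at most $m$, define its *excess* $\eta$ by

$$\|P\|^2_{\infty,\,2\sqrt{m\vartheta}}=(m\vartheta e^{-\vartheta})^m\,e^{m\eta}.$$

**Lemma 7.** *Every monic $P$ of degree $m$ has $\eta\ge0$. Moreover, let $m\to\infty$ and $\vartheta\to\theta\in[0,1)$.*

*(a) There are monic polynomials of degree $m$ with $\eta\to0$.*

*(b) Every $P$ satisfies $\|P\|_{2,\infty}^2\le m!\,e^{m(\Psi(\theta)+\eta+o(1))}$.*

*(c) If $P$ is monic of degree $m$ and $\eta=o(\log(2/\vartheta))$, then $\|P\|^2_{\infty,\infty}\ge m!\,e^{m(\Psi(\theta)-o(1))}$.*

We can now state the main result. The grids may have any spacing, so for $d=1$ it covers every design.

**Theorem 8.** *Fix $d$ and a bounded domain. Take any sequence of designs $X_1\times\dots\times X_d$ with $|X_l|=m\to\infty$, and any unobserved test points. Put $n=m^d$, and suppose that $V\ge n^3$ and $\log V/(2m)\to\theta$. The following hold with probability tending to one.*

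*(a) If $0\le\theta<1$, then*

$$S=\big(\theta e^{1-\theta}+o(1)\big)^m\qquad\text{and}\qquad D\ge e^{m(\Psi(\theta)-o(1))}.$$

*(b) If also $d=1$ and $\log V/\log n\to\infty$, then $D=e^{n(\Psi(\theta)+o(1))}$.*

*(c) If $\theta>d$, then $D$ and $|S-1|$ are exponentially small in $m$.*

*The statements about $D$ also hold for the average of any fixed number of independent samples.*

*Proof.* Part (c) follows from Theorem 2, Corollary 3 and Lemma 4, since the design and test point lie in a grid with $m+1$ points per axis. It passes to averages by convexity.

Now let $\theta<1$, and write $A\lesssim B$ for $A\le e^{o(m)}B$. Translate the test point to the origin. Put $c_l=\prod_{t\in X_l}|t|$ and order the coordinates so that $c_1$ is largest. Then $c_1>0$. Set

$$\nu=\frac{c_1^2}{m!},\qquad \ell_0=\sqrt{2\log(V/n^{5/2})},\qquad \vartheta_+=\frac{L^2}{4m},\qquad\vartheta_-=\frac{\ell_0^2}{4m}.$$

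Both $\vartheta_\pm$ tend to $\theta$, and $1\le\vartheta_+/\vartheta_-\le6$. The ratio tends to $1$ if $\log V/\log n\to\infty$, and in particular if $\theta>0$.

*Upper bounds on the variances.* Given a monic $P$ of degree $m$, let $r_l$ be the function that corresponds to it in Lemma 6 for the nodes $X_l$. If $c_l=0$, take $r_l=0$. Then $r(w)=1-\prod_l(1-r_l(w_l))$ belongs to $\mathcal R$.

If $\|P\|_{2,\ell}^2\lesssim m!$, then $\|r_l\|_{2,\ell}\le1$ for large $m$. Expanding the product gives

$$\int_{[-\ell,\ell]^d}|r|^2\,d\gamma\lesssim\nu\,\|P\|_{2,\ell}^2/m!.$$

The monic Hermite polynomial and $\ell=\infty$ give $\sigma_n^2(x)\lesssim\nu$.

All frequencies lie in $[-L,L]^d$, except with probability $O(1/L)$. Taking $\ell=L$ and $P$ from Lemma 7(a), Markov's inequality gives, with probability tending to one,

$$\hat\sigma_n^2(x)\lesssim\nu\,(\vartheta_+e^{1-\vartheta_+})^m. \tag{5}$$

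*Lower bounds on the variances.* Let $E$ be the span of $\mathcal R$, and let $B_\ell=[-\ell,\ell]\times[-1,1]^{d-1}$ for $1\le\ell\le\infty$. Each $w\in B_\ell$ lies in a unit cube inside $B_\ell$ on which $|v|^2\le w_1^2+d$, where $w_1$ here denotes the first coordinate. Applying Lemma 5 in each coordinate gives

$$|p(w)|^2\le Cn^2e^{w_1^2/2}\int_{B_\ell}|p|^2\,d\gamma\qquad(p\in E,\ w\in B_\ell). \tag{6}$$

The restriction of any $r\in\mathcal R$ to the first axis has the form in Lemma 6. Let $P_r$ be its monic polynomial. Then (6) gives

$$\nu\,\|P_r\|^2_{\infty,\ell}/m!\lesssim\int_{B_\ell}|r|^2\,d\gamma. \tag{7}$$

Taking $\ell=\infty$ and using $\eta\ge0$ at $\vartheta=1$, we obtain $\sigma_n^2(x)\gtrsim\nu$. Therefore

$$\sigma_n^2(x)=\nu\,e^{o(m)}. \tag{8}$$

Next, take a basis of $E$ that is orthonormal for $\gamma$ restricted to $B_{\ell_0}$, and set it to zero outside this box. Its outer products at the frequencies have mean $\mathbf I$. By (6), their norms are at most $Q=CV/\sqrt n$. The matrix Chernoff bound [18, Theorem 5.1.1] says that their average has smallest eigenvalue at least $1/2$, except with probability $(n+1)e^{-V/(8Q)}\to0$. On this event,

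$$\int_{B_{\ell_0}}|p|^2\,d\gamma\le2\|p\|_{\hat\gamma}^2\qquad\text{for all }p\in E\text{ with real coefficients}. \tag{9}$$

Let $\eta\ge0$ be the excess of $P_{\hat r}$ at $\vartheta_-$. By (7) and (9),

$$\hat\sigma_n^2(x)\gtrsim\nu\,(\vartheta_-e^{1-\vartheta_-})^m\,e^{m\eta}.$$

Together with (5) and (8), this proves the formula for $S$. It also shows that

$$\eta\le\log(\vartheta_+/\vartheta_-)+o(1). \tag{10}$$

*The dispersion.* If $\theta>0$, then (10) gives $\eta\to0$. If $\theta=0$, then $\eta$ is bounded and $\vartheta_-\to0$. In both cases Lemma 7(c) applies. By (3), (8) and (7) with $\ell=\infty$,

$$1+D\gtrsim\|P_{\hat r}\|_{\infty,\infty}^2/m!\gtrsim e^{m\Psi(\theta)}.$$

Since $\Psi(\theta)>0$, this proves (a).

In case (b) we have $\eta\to0$, and $\hat r$ equals its restriction to the axis. Lemmas 6 and 7(b) give

$$1+D\lesssim\|P_{\hat r}\|_{2,\infty}^2/m!\lesssim e^{m\Psi(\theta)}.$$

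Finally, averaging samples averages their residuals and their monic polynomials. By the triangle inequality, the average still satisfies (10), so the same bounds apply. □

For $d=1$, combining part (a) with Corollary 3(a) and Lemma 4 shows that every bounded noise-free design has $\Omega^2=(4+o(1))n$.

### 3.4 The Incumbent

E³I uses a sample only through its maximum $g^*$. This quantity has the same exponent.

**Corollary 9.** *Let the domain be a compact interval, let the designs be deterministic, and let $\log V/(2n)\to\theta\in(0,1)$. Draw $f$ from the prior, and condition on its maximizer $x^*$ being interior. Then, in probability,*

$$\frac1n\log\frac{(g^*-f(x^*))^2}{\sigma_n^2(x^*)}\to\Psi(\theta).$$

*For the maximum of an exact Thompson sample, the ratio inside the logarithm is bounded in probability.*

*Proof.* Put $\Delta=g-f$ and fix a point $x$ that is in none of the designs. Given the frequencies, $\Delta(x)$ is centered Gaussian with variance $\|\hat r\|_\gamma^2$. Its correlation with $f'(x)$ has modulus at most $\int|w\hat r|\,d\gamma/\|\hat r\|_\gamma$. By (9) and Cauchy–Schwarz, this is at most

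$$\sqrt{2S}+\Big(\int_{|w|>\ell_0}w^2\,d\gamma\Big)^{1/2}\to0.$$

Fix $\delta>0$, and let $A_n(x)$ be the event that $n^{-1}\log(\Delta(x)^2/\sigma_n^2(x))$ differs from $\Psi(\theta)$ by more than $\delta$. Theorem 8(b) and the correlation bound give $\Pr(A_n(x)\mid f'(x)=0)\to0$. By the Kac–Rice formula [2, Chapter 6] and dominated convergence,

$$\Pr\big(x^*\text{ interior},\,A_n(x^*)\big)\le\frac1{\sqrt{2\pi}}\int\mathbb E\big[|f''(x)|1_{A_n(x)}\,\big|\,f'(x)=0\big]\,dx\to0.$$

It remains to replace $\Delta(x^*)$ by $g^*-f(x^*)$. The same formula shows that $x^*$ has a bounded density in the interior. Hence $n^{-1}\sum_j\log|x^*-x_j|$ is bounded in probability, and (8) gives $\sigma_n(x^*)\ge n^{-2n/3}$ with probability tending to one.

Lemmas 6 and 7(b), with (6) and (9), give $\hat{\mathbf K}\succeq e^{-O(n)}\mathbf K$. For complex $z$, Cauchy–Schwarz gives

$$|g(z)|^2\le e^{2L|z|}\,y^T\hat{\mathbf K}^{-1}y.$$

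Also, $f(z)=e^{-z^2/2}\sum_k\xi_kz^k/\sqrt{k!}$ with independent standard normal $\xi_k$. So $|\Delta|\le e^{O(n)}$ on $|z|=\sqrt n$, with probability tending to one. Since $\Delta$ vanishes at the design, we can apply the maximum principle to $\Delta(z)/\prod_j(z-x_j)$. Cauchy's estimate then gives $\sup|\Delta'|\le e^{O(n)}n^{-n/2}$ on the domain.

Almost surely the maximizer is unique [12, Lemma 2.6] and nondegenerate [2]. Thus $f(x)\le f(x^*)-\kappa(x-x^*)^2$ for a random $\kappa>0$, and

$$0\le g^*-f(x^*)-\Delta(x^*)\le\frac{\sup|\Delta'|^2}{4\kappa}=o_P(\sigma_n(x^*)).$$

For an exact sample, $\Delta(x)/\sigma_n(x)$ is $\mathcal N(0,2)$, and conditioning on $f'(x)=0$ can only reduce its variance. The sample has the same marginal law as $f$, so the same two steps prove the last claim. □

## 4 Discussion

Here we interpret the results in terms of the parameters of E³I and state their limits.

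### 4.1 Sensitivity to $V$ and $M$

In one dimension, the exponential rates per observation are as follows. The first column refers to $V$ that is superpolynomial but subexponential.

| $\theta=\log V/(2n)$ | 0 | 0.25 | 0.5 | 0.75 | $\to1$ |
|---|---|---|---|---|---|
| $S^{1/n}$ | 0 | 0.529 | 0.824 | 0.963 | 1 |
| $D^{1/n}$ | 2 | 1.582 | 1.294 | 1.101 | 1 |

Below the threshold, the random model reports far too little variance while its samples lie far outside the true posterior. Drawing the feature weights does not help, since it only adds $S$ to the dispersion. Averaging a fixed number $M$ of samples leaves the exponent unchanged.

Berk *et al.* observe that the sample maxima approach the true maximum. This agrees with our results, since the absolute errors in Corollary 9 decay faster than any exponential. The posterior standard deviation decays faster still.

### 4.2 Computational Considerations

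The reach is determined by the design and its kernel matrix, so Theorem 2 gives a test of $V$ that can be made before any frequency is drawn. Pathwise conditioning [21] avoids the excess dispersion. It applies the exact posterior weights to a random feature prior draw, so its dispersion averages to one over the frequencies for every $V$.

### 4.3 Limitations

Theorem 2 allows noise or numerical jitter, but the exponents assume noise-free observations and exact arithmetic. We have not treated $V<n^3$ in Theorem 8, or the critical window $\theta=1$. For grids with $d\ge2$, the range $1\le\theta\le d$ and a matching upper bound on $D$ remain open. Our results concern the sampler as printed in [4] and do not bound the regret of E³I.

## 5 Conclusion

We have asked whether resampling frequencies alone produces the spread of a posterior. For noise-free data on an interval, the dispersion is exponentially too large when $n^3\le V\le e^{(2-\delta)n}$ and exponentially too small when $V\ge e^{(2+\delta)n}$, whatever the design. In any dimension and at any noise level, the reach locates the threshold for a multiplicative approximation of the exact covariance. A natural next step is to find the dispersion exponent for scattered designs in several dimensions.

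## Appendix A: Derivation of the Exponent

We prove Lemma 7. Substitute $w=\sqrt{m\vartheta}\,(z+1/z)$ and define

$$H(z)=P(w)\left(\frac z{\sqrt{m\vartheta}}\right)^me^{-m\vartheta z^2/2},\qquad u(z)=\frac1m\log|H(z)|^2.$$

The function $H$ is entire, and $H(0)$ is the coefficient of $w^m$ in $P$. On $|z|=1$, the variable $w$ covers $[-2\sqrt{m\vartheta},2\sqrt{m\vartheta}]$ and $w^2/2=m\vartheta(1+\operatorname{Re}z^2)$. Hence $\max_{|z|=1}u=\eta$, and $u\le\eta$ on the unit disc. For monic $P$ we have $u(0)=0$, so $\eta\ge0$.

For real $z$ with $0<|z|\le1$, put $q=\vartheta/z^2$. Direct substitution gives

$$|P(w)|^2e^{-w^2/2}=(m/e)^m\,e^{m(u(z)+F(q))},\qquad F(q)=1-\vartheta+\log q-\frac q2+\frac{\vartheta^2}{2q}. \tag{11}$$

For $\vartheta<1$, the maximum of $F$ over $q\ge\vartheta$ is attained at $q^*=1+\sqrt{1-\vartheta^2}$ and equals $\Psi(\vartheta)$. In particular, $\Psi(\vartheta)\ge F(1)=(1-\vartheta)^2/2>0$.

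*Part (a).* Let $\pi_\theta$ be the law of $2\cos\psi$, where $\psi$ has density $(1-\theta\cos2\psi)/\pi$ on $[0,\pi]$. The expansion

$$\log|2\cos\varphi-2\cos\psi|=-\sum_{k\ge1}\frac2k\cos k\varphi\cos k\psi$$

gives $2\int\log|2\cos\varphi-\zeta|\,d\pi_\theta(\zeta)=\theta\cos2\varphi$.

Let $\zeta_1,\dots,\zeta_m$ be equally spaced quantiles of $\pi_\theta$. Their empirical measures converge weakly to $\pi_\theta$. Since the logarithm is upper semicontinuous and the limiting potential is continuous,

$$\frac2m\sum_j\log|2\cos\varphi-\zeta_j|\le\theta\cos2\varphi+o(1)$$

uniformly in $\varphi$. Thus $P(w)=\prod_j(w-\sqrt{m\vartheta}\,\zeta_j)$ has $\eta\le|\theta-\vartheta|+o(1)$.

*Part (b).* By (11) and the definition of $\eta$, we have $|P|^2e^{-w^2/2}\le(m/e)^me^{m(\eta+\Psi(\vartheta))}$ on the whole line. For $q$ above an absolute constant, $F(q)\le-q/4\le-w^2/(16m)$. Integration therefore costs only a factor $O(\sqrt m)$.

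*Part (c).* Let $\rho=\sqrt{\vartheta/q^*}$, which stays bounded away from $1$. Fix a small $\delta>0$ and put $\rho'=(1+3\delta)\rho<1$. Write $u^*(t)=\max_{|z|=t}u$, so that $u^*\ge u(0)=0$. Hadamard's three circles theorem gives

$$u^*(\rho')-u^*(\rho)\le\eta\,\frac{\log(1+3\delta)}{\log(1/\rho)}=o(1).$$

Let $I=[(1+\delta)\rho,(1+2\delta)\rho]$. In the disc $|z|<\rho'$ slit along $I$, the harmonic measure of $I$ is at least some $\omega>0$ on the circle $|z|=\rho$. By scaling, $\omega$ depends only on $\delta$. The two constants theorem gives

$$u^*(\rho)\le\omega\max_Iu+(1-\omega)\,u^*(\rho'),$$

so $\max_Iu\ge-o(1)$. On $I$ we have $F(q)\ge\Psi(\vartheta)-O(\delta)$. Substituting in (11) and letting $\delta\to0$ completes the proof. □
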